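# A SHORT PROOF OF THE GENERALIZED EULER EQUATION

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Kruger's generalized Euler equation [1, Theorem 2], now known as the extremal principle. The theorem concerns finitely many closed sets in a Banach space with a smoothness property (Condition A below). We prove both of its assertions. The first is stated in terms of ε-normals. The second is a limiting form, in which all the sets but one are graphs, over epi-Lipschitzian sets, of Lipschitz maps with finite-dimensional values. The only tools are Ekeland's principle [2] and the Banach–Alaoglu theorem. The same argument gives the necessary conditions of [1, Theorems 3 and 4] under their original hypotheses.

The proof in [1], which develops [3], begins with two sets. Its approximate two-set step takes a few lines, and we do not shorten that case. The rest consists of a two-stage nontriviality argument and a reduction of $n$ sets to two sets in $X^{n-1}$. The reduction needs Condition A on the product, which is asserted without proof, and formulas for normals to a product and a diagonal, which are quoted. Proofs that assume a Fréchet smooth norm [4, Sec. 2.1] do not apply directly under Condition A. The proof now in standard use works in Asplund spaces [5–8]. It combines Ekeland's principle with Fabian's fuzzy sum rule [9], which in turn rests on smooth renorming, a smooth variational principle and separable reduction (see [10]).

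Here one minimization treats all $n$ sets, and one inequality justifies the passage to the limit. No reduction to two sets, sum rule or calculus of normal cones is needed. The main device is to cut off the penalty below a level $r$ and to minimize over $r$ as well. The cutoff makes the penalty differentiable, and stationarity in $r$ keeps the multiplier away from zero. A separate short argument extends the results, still in terms of ε-normals and their limits, to Asplund spaces without renorming or separable reduction. We have not found either argument in the literature.

Several ingredients are borrowed. Applying Ekeland's principle to a shifted penalty is the idea of [1, 3]. The differences $x_i-x_n$ are used as in [6, 7], and deriving multipliers from a failure of openness is classical (see [11]). Cutoffs are routine in the construction of smooth functions [12], and minimization over a scale is familiar from statistics [13]. Lemma 2 condenses the computation of [1] into an inequality of Loewen's type [14]. The use of an almost maximal difference quotient in Sec. 4 comes from the differentiability theory of Lipschitz functions [15, 16].

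Section 1 contains the definitions and two lemmas, and Sec. 2 completes the proof of the Euler equation. Necessary conditions for extremeness are deduced in Sec. 3. Section 4 treats Asplund spaces and is not used in the earlier sections.

All spaces are real, $B$ is the closed unit ball, and $\alpha_+=\max(\alpha,0)$. Products carry the maximum norm or metric, so dual norms add. Any equivalent product norm leads to the same theorems, since ε is arbitrary. A *limit point* in a dual space is a weak* cluster point. As in [1], $\operatorname{cl}Q$ consists of the limit points of bounded sequences in $Q$. We use Ekeland's principle in the following form.

**(E)** *Let $(S,d)$ be a complete metric space, $f:S\to[0,\infty]$ lower semicontinuous, $f(s^0)<\infty$ and $\varepsilon>0$. Then some $s\in S$ satisfies*
$$f(s)+\varepsilon d(s,s^0)\le f(s^0),\qquad f(s')\ge f(s)-\varepsilon d(s',s)\quad\text{for all } s'\in S.$$

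## 1. NORMALS AND MULTIPLIERS

Let $\Omega$ be a closed subset of a Banach space $X$, and let $y,x^0\in\Omega$. The set $N_\varepsilon(y|\Omega)$ of *ε-normals* consists of all $x^*\in X^*$ such that
$$\langle x^*,x-y\rangle\le(\varepsilon+o(1))\|x-y\|\quad\text{as } x\to y,\ x\in\Omega .$$
The *generalized normal cone* is
$$K(x^0|\Omega)=\bigcap_{\varepsilon>0}\operatorname{cl}\bigcup\big[N_\varepsilon(y|\Omega):y\in\Omega,\ \|y-x^0\|\le\varepsilon\big].$$
It contains every limit point of a bounded sequence $x_k^*\in N_{1/k}(y_k|\Omega)$ with $y_k\to x^0$.

Let $g$ map a metric space $S$ into a Banach space $Y$. We call $y^*\in Y^*$ an *ε-multiplier of $g$ at $s$* if
$$\langle y^*,g(s')-g(s)\rangle\le(\varepsilon+o(1))\,d(s',s)\quad\text{as } s'\to s. \tag{1}$$
Both ε-normals and ε-multipliers remain such when divided by a number $\ge1$.

**Condition A.** The space carries a real function $\psi$ that vanishes at $0$ and is positive elsewhere. It is continuous on an open neighborhood $U$ of $0$, and at each point of $U\setminus\{0\}$ it has a Fréchet derivative of norm at least $1$.

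**LEMMA 1.** *Let $Y=Y_1\times\dots\times Y_m$, where each Banach space $Y_i$ satisfies Condition A. Let $S$ be a complete metric space and $g:S\to Y$ a Lipschitz map with $g(s^0)=0\notin\operatorname{int}g(S)$. Then for every $\varepsilon>0$ the map $g$ has an ε-multiplier of norm $1$ at some point $s$ with $d(s,s^0)\le\varepsilon$.*

Condition A allows $\psi=\|\cdot\|^{1/2}$ on a Hilbert space, so squaring need not remove the singularity at $0$. This is the reason for the cutoff.

**Proof.** Let $\psi_i,U_i$ be given by Condition A, and put $S_0=\{s:d(s,s^0)\le\varepsilon\}$. We may take $\varepsilon\le1/2$ so small that $g_i(S_0)+\varepsilon B\subset U_i$ for all $i$. Choose $a\in\varepsilon B\setminus g(S)$ so close to $0$ that the positive number $r^0=\max_i\psi_i(-a_i)$ is less than $\varepsilon^2/2$. On $S_0\times[0,\infty)$ define
$$f(s,r)=2r+\frac1r\sum_{i=1}^m\big(\psi_i(g_i(s)-a_i)-r\big)_+^2,\qquad f(s,0)=\infty .$$
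The sum is continuous in $(s,r)$, and it is positive at $r=0$ because $a\notin g(S)$. Hence $f$ is lower semicontinuous. Since $f(s^0,r^0)=2r^0<\varepsilon^2$, the point $(s,r)$ given by (E) has $r>0$ and $d(s,s^0)<\varepsilon$. Put $z_i=g_i(s)-a_i$ and $\lambda_i=(\psi_i(z_i)/r-1)_+$.

First vary $r$. By (E),
$$\frac{\partial f}{\partial r}(s,r)=2-\sum_i(2\lambda_i+\lambda_i^2)\le\varepsilon\le\frac12 ,$$
which forces $\sum_i\lambda_i>1/2$.

Now vary $s$. If $z_i\ne0$, the function $z\mapsto(\psi_i(z)-r)_+^2/r$ has Fréchet derivative $2\lambda_i\psi_i'(z_i)$ at $z_i$. If $z_i=0$, it vanishes near $z_i$, and $\lambda_i=0$. In either case denote its derivative at $z_i$ by $-y_i^*$. Then $y^*=(y_1^*,\dots,y_m^*)$ has norm at least $2\sum_i\lambda_i>1$. Since $g$ is Lipschitz, (E) gives, as $s'\to s$,
$$-\varepsilon d(s',s)\le f(s',r)-f(s,r)=-\langle y^*,g(s')-g(s)\rangle+o(d(s',s)).$$
Thus $y^*/\|y^*\|$ is the required multiplier. ∎

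A set $A$ is *epi-Lipschitzian* at $u^0\in A$ if, for some vector $v$ and some $\delta>0$,
$$u+th\in A\quad\text{whenever } u\in A\cap(u^0+\delta B),\ \ 0<t<\delta,\ \ h\in v+\delta B .$$
We say that a closed set $\Omega\subset X$ is *of graph type* at $x^0\in\Omega$ if $X=X_1\times X_2$ with $\dim X_2<\infty$, and
$$\Omega=\{(u,\varphi(u)):u\in A\},\qquad x^0=(u^0,\varphi(u^0)),$$
where $A\subset X_1$ is epi-Lipschitzian at $u^0$ and $\varphi:X_1\to X_2$ is Lipschitz near $u^0$. The case $X_2=\{0\}$ is allowed.

**LEMMA 2.** *If $\Omega$ is of graph type at $x^0$, there are a constant $C$ and a weak\* continuous seminorm $q$ on $X^*$ such that*
$$\|x^*\|\le C\varepsilon+q(x^*)$$
*for all $y\in\Omega$ near $x^0$, all $\varepsilon>0$ and all $x^*\in N_\varepsilon(y|\Omega)$.*

**Proof.** Write $y=(u,\varphi(u))$ and $x^*=(p_1,p_2)$. Let $\ell\ge1$ be a Lipschitz constant of $\varphi$ near $u^0$, and put $c=\ell(\|v\|+\delta)$. For $h\in v+\delta B$ and small $t>0$, the point $(u+th,\varphi(u+th))$ lies in $\Omega$, within $ct$ of $y$. Hence $t\langle p_1,h\rangle\le(\varepsilon+\|p_2\|+o(1))\,ct$. Divide by $t$, let $t\to0$, and take the supremum over $h$:
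$$\langle p_1,v\rangle+\delta\|p_1\|\le c(\varepsilon+\|p_2\|).$$
We may therefore take $C=c/\delta$ and $q(x^*)=|\langle p_1,v\rangle|/\delta+(1+C)\|p_2\|$. This seminorm is weak* continuous because $\dim X_2<\infty$. ∎

## 2. THE EULER EQUATION FOR A SYSTEM OF SETS

A common point $x^0$ of closed sets $\Omega_1,\dots,\Omega_n\subset X$ is an *extreme point* of this system if there are arbitrarily small $a_1,\dots,a_n\in X$ with $\bigcap_i(\Omega_i-a_i)=\varnothing$. Necessarily $n\ge2$.

**THEOREM 1.** *Suppose that the Banach space $X$ satisfies Condition A and that $x^0$ is an extreme point of the closed sets $\Omega_1,\dots,\Omega_n$.*

*(a) For each $\varepsilon>0$, the equation*
$$x_1^*+\dots+x_n^*=0 \tag{2}$$
*has a solution with $\sum_i\|x_i^*\|=1$ and $x_i^*\in N_\varepsilon(y_i|\Omega_i)$, for suitable $y_i\in\Omega_i\cap(x^0+\varepsilon B)$.*

*(b) If $\Omega_1,\dots,\Omega_{n-1}$ are of graph type at $x^0$, then (2) has a nonzero solution with $x_i^*\in K(x^0|\Omega_i)$ for all $i$.*

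These are the two assertions of [1, Theorem 2].

**Proof of Theorem 1.** (a) Put
$$S=\Omega_1\times\dots\times\Omega_n,\qquad s^0=(x^0,\dots,x^0),\qquad g(x_1,\dots,x_n)=(x_i-x_n)_{i<n}.$$
If $\bigcap_i(\Omega_i-a_i)=\varnothing$, then $(a_i-a_n)_{i<n}\notin g(S)$. Thus $0\notin\operatorname{int}g(S)$. Lemma 1 gives an ε-multiplier $(x_i^*)_{i<n}$ of norm $1$ at a point $(y_1,\dots,y_n)$ within ε of $s^0$. Define $x_n^*$ by (2), so that
$$\sum_{i<n}\langle x_i^*,x_i-x_n\rangle=\sum_{i\le n}\langle x_i^*,x_i\rangle .$$
Varying only the $i$th coordinate in (1) shows that $x_i^*\in N_\varepsilon(y_i|\Omega_i)$. It remains to divide by $\sum_{i\le n}\|x_i^*\|\ge1$.

(b) Let $(x_{1k}^*,\dots,x_{nk}^*)$ be given by (a) with $\varepsilon=1/k$. By the Banach–Alaoglu theorem this sequence has a limit point $(x_1^*,\dots,x_n^*)$. It satisfies (2), and $x_i^*\in K(x^0|\Omega_i)$. For large $k$, part (a) and Lemma 2 give
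$$\frac12\le\sum_{i<n}\|x_{ik}^*\|\le\sum_{i<n}\Big(\frac{C_i}{k}+q_i(x_{ik}^*)\Big).$$
Hence $\sum_{i<n}q_i(x_i^*)\ge1/2$, and the limit point is nonzero. ∎

## 3. NECESSARY CONDITIONS FOR EXTREMENESS

Let $X,Z$ be Banach spaces, let $\Omega\subset X$ and $M\subset Z$ be closed, and let $\varphi:X\to Z$. Following [1], we call $x^0\in\Omega$ *$(\varphi,\Omega,M)$-extreme* if $\varphi(x^0)\in M$ and the sets $\varphi(\Omega)+z_k$ miss $M$ for some sequence $z_k\to0$. Put $\mathscr E(\varphi)=\{(x,z):\varphi(x)-z\in M\}$.

For $z^*\in Z^*$ let $L_{z^*}=\langle z^*,\varphi(\cdot)\rangle$. The inclusion $x^*\in\partial^-_\varepsilon L_{z^*}(y)$ means that
$$\langle x^*,x-y\rangle-L_{z^*}(x)+L_{z^*}(y)\le(\varepsilon+o(1))\|x-y\|\quad\text{as } x\to y .$$
The *generalized differential* $D_{z^*}\varphi(x^0)$ consists of those $x^*$ for which
$$(x^*,z^*)\in\bigcap_{\varepsilon>0}\operatorname{cl}\big\{(u^*,w^*):u^*\in\partial_\varepsilon^-L_{w^*}(y)\text{ for some } y\in x^0+\varepsilon B\big\}.$$

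**THEOREM 2.** *Suppose that $X$ satisfies Condition A, that $Z$ satisfies it or is a finite product of spaces that do, and that $x^0$ is $(\varphi,\Omega,M)$-extreme.*

*(a) If $\mathscr E(\varphi)$ is closed, then for each $\varepsilon>0$ some pair $(x^*,z^*)$ of norm $1$ satisfies*
$$(x^*,z^*)\in N_\varepsilon\big((y_1,z)|\mathscr E(\varphi)\big),\qquad -x^*\in N_\varepsilon(y_2|\Omega),$$
*where $(y_1,z)\in\mathscr E(\varphi)$ is within ε of $(x^0,0)$ and $y_2\in\Omega$ is within ε of $x^0$.*

*(b) Let $Z=Z_1\times Z_2$ with $\dim Z_2<\infty$, let $\varphi=(\varphi_1,\varphi_2)$ be Lipschitz near $x^0$, and let $M=M_1\times\{0\}$ with $M_1$ epi-Lipschitzian at $\varphi_1(x^0)$. Then some nonzero $z^*=(z_1^*,z_2^*)$ satisfies*
$$0\in D_{z^*}\varphi(x^0)+K(x^0|\Omega),\qquad z_1^*\in K(\varphi_1(x^0)|M_1). \tag{3}$$

This is [1, Theorem 3]. In (b) we treat the point of $M$ as an independent variable, which makes the description of normals to $\mathscr E(\varphi)$ in [1, Theorem 1] unnecessary.

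**Proof of Theorem 2.** (a) On $S=\mathscr E(\varphi)\times\Omega$, the map $g((x,z),x')=(x-x',z)$ vanishes at $((x^0,0),x^0)$ and omits the values $(0,-z_k)$. Apply Lemma 1, and vary $(x,z)$ and $x'$ separately in (1).

(b) Let $W$ be a closed ball about $x^0$ on which $\varphi$ has Lipschitz constant $\ell$. On $S=W\times\Omega\times M$, the map
$$g(x,x',w)=(x-x',\,w-\varphi(x))$$
vanishes at $(x^0,x^0,\varphi(x^0))$ and omits the values $(0,z_k)$. For small ε, let $(x^*,z^*)$ be the multiplier given by Lemma 1, at a point $(y,y',w)$. Varying the three coordinates separately, we get
$$x^*\in\partial_\varepsilon^-L_{z^*}(y),\qquad -x^*\in N_\varepsilon(y'|\Omega),\qquad z^*\in N_\varepsilon(w|M). \tag{4}$$
The first inclusion gives $\|x^*\|\le\ell\|z^*\|+\varepsilon$. The last gives $z_1^*\in N_\varepsilon(w_1|M_1)$, where $w=(w_1,0)$. Since $M$ is the graph of the zero map over $M_1$, Lemma 2 yields
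$$1=\|x^*\|+\|z^*\|\le\varepsilon+(1+\ell)\big(C\varepsilon+q(z^*)\big). \tag{5}$$
Take $\varepsilon=1/k$ and pass to a limit point of the pairs $(x^*,z^*)$. Then (4) gives (3), and (5) shows that the limiting $z^*$ is nonzero. ∎

The multiplier rule [1, Theorem 4] follows by the same substitution as in [1].

**COROLLARY.** *Let $X$ and $Z_1$ satisfy Condition A, let $\dim Z_2<\infty$, and let $\Omega\subset X$ and $M_1\subset Z_1$ be closed. Suppose that $x^0$ locally minimizes $\varphi_0$ subject to $\varphi_1(x)\in M_1$, $\varphi_2(x)=0$, $x\in\Omega$. Assume that $\varphi=(\varphi_0,\varphi_1,\varphi_2):X\to\mathbb R\times Z_1\times Z_2$ is Lipschitz near $x^0$ and that $M_1$ is epi-Lipschitzian at $\varphi_1(x^0)$. Then (3) holds for some nonzero $z^*=(\lambda_0,z_1^*,z_2^*)$ with $\lambda_0\ge0$.*

**Proof.** We may assume that $\varphi_0(x^0)=0$. Intersect $\Omega$ with a small closed ball about $x^0$, and apply Theorem 2(b) with $M=((-\infty,0]\times M_1)\times\{0\}$ and $z_k=(1/k,0,0)$. The components of an ε-normal to a product are ε-normals to the factors, and an ε-normal to $(-\infty,0]$ is at least $-\varepsilon$. This gives the conditions on $\lambda_0$ and $z_1^*$. ∎

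## 4. THE CASE OF ASPLUND SPACES

A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. Finite products of Asplund spaces are Asplund [17].

**THEOREM 3.** *Lemma 1 holds for every Asplund space $Y$. Consequently, Theorems 1 and 2 and the Corollary hold with Condition A replaced by the Asplund property.*

The consequence is essentially known [4, 5], and our concern is the proof. In place of a smooth function given in advance, it uses one point of differentiability of a sublinear function built from $g$. As in [1], the approximate assertions involve ε-normals. We do not treat the finer version in [5], where the functionals lie within ε of the cones $N_0$.

**Proof of Theorem 3.** Condition A was used only through Lemma 1, so it suffices to prove the first assertion. Rescale the metric so that $g$ is 1-Lipschitz, and let $0<\varepsilon\le1/2$.

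Take $a\notin g(S)$ with $\|a\|<\varepsilon^2$. Applying (E) to $\|g(\cdot)-a\|$, we obtain $s_1$ with $d(s_1,s^0)<\varepsilon$ such that $r=\|g(s_1)-a\|$ lies in $(0,\varepsilon^2)$ and $\|g(s)-a\|+\varepsilon d(s,s_1)\ge r$ for all $s$. Define on $Y$
$$f(u)=\min\Big\{r,\ \inf_{s\in S}\big(\|g(s)-u\|+\varepsilon d(s,s_1)\big)\Big\},\qquad p(v)=\sup_{u\in Y,\ t>0}\frac{f(u+tv)-f(u)}{t}.$$
The function $f$ is 1-Lipschitz, so $|p(v)|\le\|v\|$. The function $p$ is positively homogeneous, and splitting an increment of $f$ in two shows that it is subadditive. Thus $p$ is convex and continuous.

Since $f(g(s_1))=0$ and $f(a)=r$, the function $p$ equals $1$ at the unit vector $(a-g(s_1))/r$. Hence $p$ has a Fréchet derivative $y^*$ at some $e$ with $\|e\|<1$ and $p(e)>1/2$. Homogeneity gives $\langle y^*,e\rangle=p(e)$, so $\|y^*\|>1/2$. Choose $\delta\in(0,1]$ such that
$$p(e-h)\le p(e)-\langle y^*,h\rangle+\varepsilon\|h\|\quad\text{for }\|h\|\le\delta . \tag{6}$$

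Put $\eta=\varepsilon\delta/4$, and choose $u\in Y$ and $t>0$ with
$$f(u+te)-f(u)>t\,p(e)-t\eta . \tag{7}$$
The right side exceeds $t/4$ and $0\le f\le r$, so $f(u)<r$ and $t<4r<2\varepsilon$. By the definition of $f(u)$ there is an $s_2$ with
$$\|g(s_2)-u\|+\varepsilon d(s_2,s_1)<\min\{r,\ f(u)+t\eta\}.$$
In particular, $d(s_2,s_1)<\varepsilon$.

Let $s$ belong to the ball $T=\{s:d(s,s_2)\le t\delta\}$, and put $h=g(s)-g(s_2)$. The definitions of $f$ and $p$, together with (6) applied to $h/t$, give
$$f(u+h)\le\|g(s_2)-u\|+\varepsilon d(s,s_1)\le f(u)+t\eta+\varepsilon d(s,s_2),$$
$$f(u+te)-f(u+h)\le p(te-h)\le t\,p(e)-\langle y^*,h\rangle+\varepsilon d(s,s_2).$$
Adding these inequalities and using (7), we find that
$$F(s):=2t\eta+2\varepsilon d(s,s_2)-\langle y^*,g(s)-g(s_2)\rangle\ge0\quad\text{on } T .$$
Since $F(s_2)=\varepsilon t\delta/2$, applying (E) to $F$ on $T$ gives $s_3$ with $d(s_3,s_2)\le t\delta/2<\varepsilon$ and
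$$\langle y^*,g(s)-g(s_3)\rangle\le3\varepsilon\,d(s,s_3)\quad\text{for } s\in T .$$
The ball $T$ is a neighborhood of $s_3$. So $y^*/\|y^*\|$ is a $6\varepsilon$-multiplier at $s_3$, and $d(s_3,s^0)<3\varepsilon$. As ε is arbitrary, the theorem follows. ∎

**Remark.** Every space satisfying Condition A is Asplund. Indeed, suppose that $\psi(x)<c\|x\|$ with $0<c<1$ and $2\|x\|B\subset U$. Then (E), applied to $\psi$ on $2\|x\|B$ with $\varepsilon=c$, gives a point $y$ with $\|y-x\|<\|x\|$ and $\|\psi'(y)\|\le c$, which is impossible. Hence $\psi\ge\|\cdot\|$ on some ball $\rho B\subset U$. Take a smooth function $\theta$ equal to $1$ near $0$ and to $0$ on $[\rho/2,\infty)$. Then $\theta\circ\psi$ on $\rho B$, extended by zero, is a nonzero Fréchet differentiable function with bounded support. A space carrying such a function is Asplund [18].

Bounded sequences in the dual of an Asplund space have weak* convergent subsequences [4, Sec. 2.2]. All the results above therefore remain true if cl is defined by weak* limits of sequences instead of cluster points.

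## LITERATURE CITED

1. A. Ya. Kruger, "Generalized differentials of nonsmooth functions, and necessary conditions for an extremum," Sib. Mat. Zh., 26, No. 3, 78–90 (1985).
2. I. Ekeland, "On the variational principle," J. Math. Anal. Appl., 47, No. 2, 324–353 (1974).
3. A. Ya. Kruger and B. Sh. Mordukhovich, "Extremal points and Euler's equation in nonsmooth optimization problems," Dokl. Akad. Nauk BSSR, 24, No. 8, 684–687 (1980).
4. B. S. Mordukhovich, Variational Analysis and Generalized Differentiation. I: Basic Theory, Springer, Berlin (2006).
5. B. S. Mordukhovich and Y. Shao, "Extremal characterizations of Asplund spaces," Proc. Am. Math. Soc., 124, No. 1, 197–205 (1996).
6. X. Y. Zheng and K. F. Ng, "A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization," SIAM J. Optim., 21, No. 3, 886–911 (2011).
7. N. D. Cuong and A. Y. Kruger, "Generalized separation of collections of sets," arXiv:2412.05336 (2024).
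8. N. D. Cuong, A. Y. Kruger, and N. H. Thao, "Sequential extremal principle: refinements and applications," arXiv:2609.11232 (2026).
9. M. Fabian, "Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss," Acta Univ. Carolin. Math. Phys., 30, No. 2, 51–56 (1989).
10. M. Cúth and M. Fabian, "Separable reduction of Fréchet subdifferentiability in Asplund spaces," arXiv:1505.07604 (2015).
11. A. D. Ioffe, "Metric regularity. Theory and applications – a survey," arXiv:1505.07920 (2015).
12. R. Deville, G. Godefroy, and V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow (1993).
13. P. J. Huber, Robust Statistics, Wiley, New York (1981).
14. P. D. Loewen, "Limits of Fréchet normals in nonsmooth analysis," in: Optimization and Nonlinear Analysis, Pitman Res. Notes Math., 244, Longman, Harlow (1992), pp. 178–188.
15. M. Fabian and D. Preiss, "On intermediate differentiability of Lipschitz functions on certain Banach spaces," Proc. Am. Math. Soc., 113, No. 3, 733–740 (1991).
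16. J. Lindenstrauss and D. Preiss, "A new proof of Fréchet differentiability of Lipschitz functions," J. Eur. Math. Soc., 2, No. 3, 199–216 (2000).
17. I. Namioka and R. R. Phelps, "Banach spaces which are Asplund spaces," Duke Math. J., 42, No. 4, 735–750 (1975).
18. I. Ekeland and G. Lebourg, "Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces," Trans. Am. Math. Soc., 224, No. 2, 193–216 (1976).
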